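# Muon at the Limit: Non-selection and failure of propagation of chaos on convex objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Mustafi, Mukherjee and Sriperumbudur derived a continuous-time limit and propagation of chaos for Muon with its orthogonalization smoothed at scale $\varepsilon$. They asked for a uniqueness or selection principle as $\varepsilon\downarrow0$. We show that the smoothing cannot be removed from these results, even for convex objectives and zero initial momentum. On a smooth strongly convex loss of a $2\times2$ matrix, the regularized flow has no limit as $\varepsilon\downarrow0$, the ideal Muon iteration has no limit as the step size vanishes, and the hard Muon inclusion has a continuum of solutions. For a mean-field least-squares objective with a strongly convex quadratic penalty, the regularized laws have no limit and propagation of chaos fails for hard Muon. Finally, we show that the worst-case propagation-of-chaos constant is $\exp(\Theta(\varepsilon^{-1/2}))$, and that a convex quadratic mean-matching problem attains this order.

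## 1 Introduction

A continuous-time model of an optimizer is useful when it describes all runs with a small step size. Likewise, a mean-field model should describe all large populations, whichever initial sample was drawn. For Lipschitz update rules, both properties follow from Gronwall's inequality. The Muon optimizer (Jordan et al., 2024) moves along the polar factor of its momentum, which is discontinuous at rank-deficient matrices.

Mustafi et al. (2026) avoid the discontinuity by replacing each singular value $\sigma$ of the momentum with $\sigma/\sqrt{\sigma^2+\varepsilon^2}$. For fixed $\varepsilon>0$ they obtain a damped Hamiltonian flow and a mean-square particle error $C_{\rm poc}(T,\varepsilon)/N$. Their proof gives $C_{\rm poc}\le\exp(O(\varepsilon^{-2}))$. As $\varepsilon\downarrow0$ they obtain convergence along subsequences, and they leave uniqueness and selection open. Liu et al. (2026) prove convergence of the whole family when the singular values of the momentum stay away from zero. For a fixed smooth loss, the theory of Ambrosio (2004) supplies a hard flow from almost every point of phase space. Neither of the last two results covers zero initial momentum, which is how Muon is started.

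This leaves a basic question: ***Which of these limits survive when the smoothing is removed, if the objective is convex and well conditioned?***

In general, neither the continuous-time limit nor the mean-field limit survives. Theorem 1 rules out uniqueness, selection by smoothing, and selection by time discretization on a single strongly convex loss. Theorem 2 shows that, for a quadratic mean-field objective, sampling noise can leave an effect that does not vanish as $N\to\infty$. Theorem 3 determines the order of $\log C_{\rm poc}$. These are finite-time statements, and the gradient stays away from zero in all three examples. They therefore differ from results on Muon's failure to reach a minimizer (Gonon et al., 2026; Parshakova et al., 2026; Lai et al., 2026).

The first two examples borrow an idea from impact mechanics. A smooth force can make a ball leave its rest state through infinitely many bounces (Taylor, 1976; Schatzman, 1978; see also Ballard, 2000, and Kimura et al., 2020). This gives non-uniqueness, but it does not determine what a prescribed approximation does. Our construction supports two bouncing motions, each stable under errors at every scale. We then show that smoothing, discretization and sampling can each lead into either motion. Failure of selection by smoothing is known for rough transport equations (Ciampa et al., 2020; De Lellis and Giri, 2022), where the singular vector field is designed for the purpose. Here the optimizer fixes both the singularity and its smoothing. The third example uses a different classical mechanism, parametric resonance (Magnus and Winkler, 1966).

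## 2 Regularized and hard Muon dynamics

For $\varepsilon>0$ let $\phi_\varepsilon(s)=s/\sqrt{s^2+\varepsilon^2}$, and let $\phi_0=\operatorname{sgn}$ with $\operatorname{sgn}0=0$. The map $\operatorname{Orth}_\varepsilon$ applies $\phi_\varepsilon$ to the singular values of a matrix. For $\varepsilon>0$ it is $1/\varepsilon$-Lipschitz in Frobenius norm. Under the inertial scaling, ideal Muon on a loss $f$ is

$$P_{k+1}=(1-\gamma h)P_k+\gamma h\nabla f(W_k),\qquad W_{k+1}=W_k-h\operatorname{Orth}_0(P_{k+1}).\tag{1}$$

We interpolate the iterates linearly, with time step $h$. The regularized flow and the hard inclusion are

$$\dot W=-\operatorname{Orth}_\varepsilon(P),\qquad \dot P=\gamma(\nabla f(W)-P),\tag{2}$$

$$\dot W\in-\partial\|P\|_{\rm nuc},\qquad \dot P=\gamma(\nabla f(W)-P).\tag{3}$$

For a probability objective $J(\rho)=R(\int F\,d\rho)$, with $F$ vector-valued, the gradient in (2) is replaced by the force

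$$a_\rho(W)=DF(W)^*\,\nabla R\Big(\int F\,d\rho\Big).$$

In the particle system $(W_i^N,P_i^N)$, the initial data are i.i.d. with law $\mu_0$, and $\rho$ is the empirical law of the positions. The mean-field copies $(\bar W_i,\bar P_i)$ have the same initial data and use $\rho=\operatorname{Law}(\bar W_i)$. The best propagation-of-chaos constant is

$$C_{\rm poc}(T,\varepsilon)=\sup_N\,\sup_{t\le T}\;N\,\mathbb E\big[\|W_1^N(t)-\bar W_1(t)\|_F^2+\|P_1^N(t)-\bar P_1(t)\|_F^2\big].$$

Mustafi et al. (2026, Theorem 4 and its vector-valued extension) show that it is finite under the following assumption.

**Assumption 1 (Global smoothness).** *The maps $DF$ and $\nabla R$ are bounded and Lipschitz, and $\mu_0$ has a finite second moment.*

Our examples have compactly supported initial data. Since $\|\dot W\|_{\rm op}\le1$, they can be modified outside a large ball to satisfy Assumption 1 without changing the trajectories considered.

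We set $\gamma=1$. Any other value is obtained by dividing time, weights and objective by $\gamma$, which preserves condition numbers. **In Sections 3–5 and their proofs, runs start at time $-1$ and end at a time $T_0\in(0,1)$.**

## 3 A small singular value as a bouncing ball

In our examples the force is diagonal at diagonal matrices. Muon then acts on each diagonal entry through $\phi_\varepsilon$, a reduction also used by Parshakova et al. (2026). One entry moves at almost unit speed and serves as a clock. For a second entry $y$, with momentum $-q$ and lag $r=t-y$, we arrange that

$$\dot q\approx r-b(t),\qquad \dot r\approx1-\operatorname{sgn}q .$$

Thus $q$ behaves like the height of a ball. It flies freely when $q>0$, is pushed up when $q<0$, and receives a downward impulse whenever $b$ increases.

Define the scales

$$t_n=2^{-n},\quad m_n=2^{-n^2},\quad \ell_n=m_{n+1}t_{n+1},\quad \Delta_n=\ell_n/m_n=2^{-3n-2},\quad w_n=2^{-4n}.$$

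As $n\to\infty$, we have $m_{n+1}\ll m_n\ll w_n\ll\Delta_n\ll t_n$. Let $\chi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For a large integer $n_0$, put $T_0=2t_{n_0}$ and

$$b(t)=\sum_{n\ge n_0}m_n\left[2\chi\Big(\frac{t-t_n}{w_n}\Big)+\chi\Big(\frac{t-t_n-\Delta_n}{w_n}\Big)\right].\tag{4}$$

Since $\sum_n m_nw_n^{-k}<\infty$ for every $k$, the function $b$ is smooth, and each of its $C^k$ norms tends to zero as $n_0\to\infty$. It is nondecreasing, vanishes for $t\le0$, is constant for $t\ge T_0$, and satisfies $b\le4m_n$ on $[0,2t_n]$.

At stage $n$ the ball receives an impulse $2m_n$, followed after a delay $\Delta_n$ by an impulse $m_n$. A ball at height $\ell_n$ bounces between the two impulses and leaves with speed $m_n$. A ball at height $3\ell_n$ bounces after both and leaves with speed $3m_n$. The two balls reach the next stage at heights $\ell_{n-1}$ and $3\ell_{n-1}$, so the distinction passes from each scale to the next.

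To allow for errors, fix $\Gamma\ge1$. An **$\eta$-path** is a pair of Lipschitz functions $(q,r)$ on $[0,T_0]$ with $0\le r(0)\le\eta$ such that, almost everywhere, $0\le\dot r\le2$ and

$$|\dot q-r+b|\le\eta+\Gamma t\,(r+b),\tag{5}$$

$$q^2\,|\dot r-1+\operatorname{sgn}q|\le2\eta^2(\eta^2+\dot q^2).\tag{6}$$

For $j\in\{1,3\}$, the path has **outcome $j$** if $|r(T_0)-(j+3)m_{n_0}|\le m_{n_0}/2$.

**Proposition 1 (Two-state amplification).** *Fix $\Gamma$ and let $n_0$ be sufficiently large. For all sufficiently large $K$ and each $j\in\{1,3\}$, every $(K\ell_K)$-path with*

$$|q(0)-(j+3)\ell_K|\le\ell_K/4$$

*has outcome $j$.*

The two initial conditions merge as $K\to\infty$, while the outcomes remain separated. Set

$$y_-=T_0-\tfrac{11}2m_{n_0},\qquad y_+=T_0-\tfrac92m_{n_0}.$$

For $y=t-r$, outcome $1$ gives $y(T_0)\ge y_+$ and outcome $3$ gives $y(T_0)\le y_-$.

## 4 No continuous-time limit on a strongly convex loss

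For $W\in\mathbb R^{2\times2}$ write $x=W_{11}$ and $y=W_{22}$. Fix a smooth compactly supported function $\psi$ equal to $1$ on $\{\|W\|_{\rm op}\le4\}$, and let

$$f(W)=\tfrac12(x-20)^2+\tfrac12(y-x)^2+\tfrac12(W_{12}^2+W_{21}^2)+\psi(W)(y-x)\,b(x).\tag{7}$$

**Theorem 1 (Failure of uniqueness and selection).** *For sufficiently large $n_0$, the loss (7) is $C^\infty$ and satisfies $\frac13I\preceq\nabla^2f\preceq3I$. From the initial condition $W=-I$, $P=0$, the following hold.*

*(a) The solutions of (2) satisfy*

$$\liminf_{\varepsilon\downarrow0}y(T_0)\le y_-<y_+\le\limsup_{\varepsilon\downarrow0}y(T_0).$$

*(b) The iterates (1) satisfy the same inequalities as $h\downarrow0$.*

*(c) Every number in $[y_-,y_+]$ is the value $y(T_0)$ of a solution of (3) that is a uniform limit of regularized flows.*

Part (a) shows that the hard-Muon limit theorem of Mustafi et al. needs its subsequences, already for a Dirac initial law. Part (b) shows that their ODE limit theorem fails at $\varepsilon=0$, whichever limiting dynamics is proposed.

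**Remark 1 (Role of convexity).** Non-uniqueness is easy at an unstable critical point: for $f(w)=-w^2/2$, the weight can stay at zero or leave in either direction. The loss (7) has no such point. It is an arbitrarily small smooth perturbation of a fixed strongly convex quadratic.

## 5 Failure of the mean-field limit for least squares

In (7), the loss contains the impulses. A population of particles can generate them instead, so the objective can be exactly quadratic. For $W\in\mathbb R^{3\times3}$ with diagonal $(x,y,z)$, let

$$J(\rho)=\int V\,d\rho+\frac14\Big(\int(y-x+z)\,d\rho-z_*\Big)^2,\tag{8}$$

$$V(W)=\tfrac12(x-20)^2+\tfrac14(y-x)^2+\tfrac12z^2+\tfrac12\sum_{i\ne j}W_{ij}^2 .$$

The functional $J$ is convex in $\rho$. Its particle lift is strongly convex in the averaged Frobenius norm, uniformly in $N$.

To define the initial law, let $s$ be uniform on $[0,1]$ and let $\sigma\in\{-1,1\}$ satisfy $\mathbb E[\sigma\mid s]=b''(s)$. This is possible because $|b''|<1$ for large $n_0$. Take

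$$W=\operatorname{diag}(-1,-1,\sigma\xi(s)),\qquad P=0,\qquad \xi(s)=\frac{1+s}{1-e^{-1-s}}-1,\tag{9}$$

and set $z_*=\mathbb E[\sigma\xi(s)]$.

**Theorem 2 (Failure of propagation of chaos).** *Let $n_0$ be sufficiently large. In the regularized dynamics for (8)–(9), all particles share the entry $y$, and the following hold.*

*(a) The mean-field solutions satisfy $\liminf_{\varepsilon\downarrow0}y(T_0)\le y_-$ and $\limsup_{\varepsilon\downarrow0}y(T_0)\ge y_+$. In particular, their laws do not converge.*

*(b) There is $p_0>0$ with the following property. For all large $K$ and $N=\ell_K^{-2}$, there are events $E_1,E_3$ determined by the initial sample, each of probability at least $p_0$, such that for every $0<\varepsilon\le1/(100N)$ the $N$-particle system satisfies*

$$y(T_0)\ge y_+\ \text{ on }E_1,\qquad y(T_0)\le y_-\ \text{ on }E_3 .$$

*The same bounds hold for every subsequential limit of the particle system as $\varepsilon\downarrow0$.*

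**Remark 2 (No uniform rate).** In part (b), $\operatorname{Var}y(T_0)\ge p_0(y_+-y_-)^2/4$. This variance is also the covariance between the entries $y$ of any two particles. Hence the hard particle systems do not become independent, and their empirical laws have no deterministic limit. The bound $C_{\rm poc}/N$ cannot be replaced by any $\varepsilon$-independent bound that tends to zero, however slowly.

## 6 The sharp propagation-of-chaos constant

We now determine how fast the constant can grow. For $W\in\mathbb R^{3\times3}$ with diagonal $(x,y_1,y_2)$, consider the mean-matching objective $J(\rho)=R(\int W\,d\rho)$, where

$$R(W)=\tfrac12(x-20)^2+\tfrac14(y_1+y_2-x)^2+\tfrac\kappa4(y_1-y_2)^2+\tfrac12\sum_{i\ne j}W_{ij}^2 .\tag{10}$$

For $\kappa>0$, the function $R$ is strongly convex. Particles start at time $0$ from $W=\pm\operatorname{diag}(0,1,-1)$, with equal probabilities and zero momentum.

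**Theorem 3 (Sharp dependence on the smoothing).** *Let $T>0$.*

*(a) Under Assumption 1, there is $C$ independent of $\varepsilon$ such that $C_{\rm poc}(T,\varepsilon)\le\exp(C/\sqrt\varepsilon)$ for $0<\varepsilon\le1$.*

*(b) There are an absolute constant $\kappa>0$ and a constant $c=c(T)>0$ such that the problem (10) satisfies $C_{\rm poc}(T,\varepsilon)\ge\exp(c/\sqrt\varepsilon)$ for all sufficiently small $\varepsilon$.*

**Remark 3 (Why convexity does not help).** Neither the objective nor the initial law in part (b) depends on $\varepsilon$. Along the mean-field trajectory, two singular values of the momentum oscillate together, with amplitude of order $\varepsilon$ and period of order $\sqrt\varepsilon$. This oscillation modulates the derivative of $\operatorname{Orth}_\varepsilon$. A small difference between the two coordinates then grows by a fixed factor in every period.

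## 7 Conclusion

Smoothness and strong convexity do not give Muon a well-defined continuous-time or mean-field limit. Regularization restores both, with a worst-case constant $\exp(\Theta(\varepsilon^{-1/2}))$ in the particle approximation.

These are worst-case results. The gap $y_+-y_-$ is fixed but very small, and Theorem 2(b) concerns a sequence of population sizes. Theorem 3(b) concerns the coefficient of $1/N$. We do not show that errors of constant size persist on a convex objective until $N$ is exponential in $\varepsilon^{-1/2}$.

## References

L. Ambrosio. Transport equation and Cauchy problem for BV vector fields. *Invent. Math.* 158, 2004.

P. Ballard. The dynamics of discrete mechanical systems with perfect unilateral constraints. *Arch. Ration. Mech. Anal.* 154, 2000.

G. Ciampa, G. Crippa and S. Spirito. Smooth approximation is not a selection principle for the transport equation with rough vector field. *Calc. Var. PDE* 59, 2020.

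C. De Lellis and V. Giri. Smoothing does not give a selection principle for transport equations with bounded autonomous fields. *Ann. Math. Québec* 46, 2022.

A. Gonon, A.-A. Muşat and N. Boumal. Insights on Muon from simple quadratics. arXiv:2602.11948, 2026.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

M. Kimura, P. van Meurs and Z. Yang. Particle dynamics with elastic collision at the boundary: existence and partial uniqueness of solutions. arXiv:2011.14485, 2020.

L. Lai, T. Lin and J. Zhang. Nonsmooth optimization via orthogonalized momentum. arXiv:2609.13677, 2026.

D. Lazarovici and P. Pickl. A mean field limit for the Vlasov–Poisson system. *Arch. Ration. Mech. Anal.* 225, 2017.

J. Liu, S. Chen, J. Liu and C. Xu. A continuous-time analysis of smoothed matrix-polar spectral gradient flows for Muon-type optimization. arXiv:2608.01911, 2026.

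W. Magnus and S. Winkler. *Hill's Equation*. Interscience, 1966.

A. Mustafi, S. Mukherjee and B. K. Sriperumbudur. Move on Muon: A Hamiltonian probability gradient flow perspective of Muon optimizer. arXiv:2605.23871, 2026.

T. Parshakova, A. Khaled, M. Crawshaw, G. Garrigos and R. M. Gower. Muon does not converge on convex Lipschitz functions. arXiv:2605.08980, 2026.

M. Schatzman. A class of nonlinear differential equations of second order in time. *Nonlinear Anal.* 2, 1978.

M. E. Taylor. Grazing rays and reflection of singularities of solutions to wave equations. *Comm. Pure Appl. Math.* 29, 1976.

## A Technical appendices

We repeatedly use

$$s^2|\phi_\varepsilon(s)-\operatorname{sgn}s|\le\frac{\varepsilon^2}2,\qquad\int_0^\infty(1-\phi_\varepsilon(s))\,ds=\varepsilon.\tag{11}$$

Suppose that a diagonal entry $x$ starts with zero momentum and has force at most $-1$ on a time interval of length at most $2$. After an elapsed time $v$, its momentum is at most $-(1-e^{-v})\le-v/4$. By (11), we obtain the **clock estimate**

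$$\int|1-\dot x|\,dt\le4\varepsilon.\tag{12}$$

### A.1 Proof of Proposition 1

Put $\eta=K\ell_K$. Say that the path is in *state $j$ at $t_n$* if

$$|q(t_n)-j\ell_n|\le\ell_n/2,\qquad r(t_n)\le7m_{n+1}.$$

**Step (i): the path is in state $j$ at $t_K$.** In this step, $o(\cdot)$ refers to $K\to\infty$. On $[0,t_K]$ we have $b\le4m_{K+1}$, and (4) gives

$$\int_0^{t_K}b=(3+o(1))\ell_K.$$

Also $\eta=o(m_{K+1})$. As long as $r\le2\eta$, condition (5) gives $\dot q=-b+o(m_{K+1})$. Hence $q\ge\ell_K/2$ and $|\dot q|\le5m_{K+1}$. Condition (6) then gives $\dot r=O(K^2m_{K+1}^2)=o(\eta)$, so $r\le2\eta$ persists up to $t_K$. Integration yields $|q(t_K)-j\ell_K|\le(\frac14+o(1))\ell_K$, as required.

**Step (ii): the equation during one stage.** Suppose that the path is in state $j$ at $t_n$, with $n_0\le n\le K$. Drop the index from $m_n,\ell_n,\Delta_n,w_n$, and note that $\eta\le t_nm$. From now on, $o(\cdot)$ refers to $n\to\infty$, uniformly in $K$ and in the path. All the estimates below therefore hold once $n_0$ is large.

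Let $I(t)=\int_{t_n}^t|\dot r-1+\operatorname{sgn}q|$. Let $t^*\le2t_n$ be maximal such that $r\le7m$ and $I\le m/200$ on $[t_n,t^*]$. On this interval the right side of (5) is $o(m)$, as are $r(t_n)$ and $b(t_n)$. Thus $|\dot q|\le8m$ and

$$\dot q(t)=\int_{t_n}^t(1-\operatorname{sgn}q)-\big(b(t)-b(t_n)\big)+\theta(t),\qquad|\theta|\le\frac m{100}.\tag{13}$$

**Step (iii): solving (13).** Extend $\theta$ by zero to $[t_n,2t_n]$. The following description determines the solution of (13) uniquely on the whole interval, so it applies to our path up to $t^*$.

*Fall.* Before the first zero $s_0$, the integral in (13) vanishes. During the first impulse, $q$ changes by $o(\ell)$. Between the impulses, $|\dot q+2m|\le m/100$, and from then until $s_0$ we have $\dot q\le-1.99m$.

- If $j=1$, then $q(t_n)\in[\ell/2,3\ell/2]$. Hence $0.2\Delta<s_0-t_n<0.8\Delta$.
- If $j=3$, then $q(t_n)\in[5\ell/2,7\ell/2]$. Hence $\Delta+w<s_0-t_n<2\Delta$.

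Put $k=(j+3)/2$. Since $m=o(\Delta)$, in both cases $b(t)-b(t_n)=km$ on $[s_0,s_0+4m]$.

*Bounce.* The solution becomes negative after $s_0$. Until its next zero $s_1$, it satisfies $\dot q=-km+2(t-s_0)+\theta$. Integration gives

$$|s_1-s_0-km|\le m/100.$$

Integrating from $s_0$ on the first half of $[s_0,s_1]$, and from $s_1$ on the second half, gives

$$|q(t)|\ge\big(\tfrac k2-\tfrac1{40}\big)\,m\min\{t-s_0,\,s_1-t\}.$$

*Rise.* After $s_1$ we have $\dot q\ge2(s_1-s_0)-3m-m/100\ge0.97m$, so $q$ stays positive. Since $2k-3=j$, we also have $|\dot q-jm|\le0.03m$ for $t\ge t_n+3\Delta$.

Together, the three phases give

$$|q(t)|\ge\frac m2\operatorname{dist}(t,\{s_0,s_1\}),\qquad t_n\le t\le2t_n.\tag{14}$$

**Step (iv): closing the estimates.** By (6), (14) and $\eta\le t_nm$,

$$I(t^*)\le\int_{\mathbb R}\min\Big\{2,\frac{Ct_n^2m^2}{\operatorname{dist}(t,\{s_0,s_1\})^2}\Big\}\,dt=O(t_nm)=o(m).$$

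It follows that $r(t^*)\le2(s_1-s_0)+o(m)<7m$. Neither stopping condition is reached, so $t^*=2t_n=t_{n-1}$.

Now $q(t_n+3\Delta)=O(\ell)=o(mt_n)$ and $mt_n=\ell_{n-1}$. Therefore

$$|q(t_{n-1})-j\ell_{n-1}|\le(0.03+o(1))\ell_{n-1},\qquad|r(t_{n-1})-(j+3)m|\le(0.02+o(1))m.$$

The path is thus in state $j$ at $t_{n-1}$. We apply this for $n=K,K-1,\dots,n_0$. At $n=n_0$, the last inequality gives outcome $j$. ∎

### A.2 Entering the two states

The next lemma is used for both Theorems 1 and 2. Put $c_j=(j+3)/(1-e^{-1})$.

**Lemma 1 (Smoothing and sampling errors).** *Suppose that $q(-1)=r(-1)=0$ and that, on $[-1,T_0]$,*

$$\dot r=1-\phi_\varepsilon(q),\qquad\dot q+q=r-b+G+\theta,\tag{15}$$

*with $G$ continuous. Let $\lambda(t)=r(t)+b(t)+\|G\|_\infty+\varepsilon$. Suppose that there are constants $C_0$ and $\delta_1\in(0,1]$ such that, as long as $\lambda(t)\le\delta_1$,*

$$\int_{-1}^t|\theta|\le C_0(1+t)\big(\varepsilon+\lambda(t)^2\big)\quad(t\le0),\qquad|\theta(t)|\le C_0\big(\lambda(0)+t\lambda(t)\big)\quad(t\ge0).\tag{16}$$

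*Let $n_0$ be large in terms of $C_0$ and $\delta_1$, and let $j\in\{1,3\}$.*

*(a) Suppose that such a pair is given for every small $\varepsilon$, with $G=0$ and with $q(0)$ continuous in $\varepsilon$. Then outcome $j$ occurs along a sequence $\varepsilon\downarrow0$.*

*(b) For large $K$, outcome $j$ occurs whenever*

$$\varepsilon\le\ell_K^2/100,\qquad\|G\|_\infty\le\sqrt K\,\ell_K,\qquad|G-c_j\ell_K|\le\ell_K/20\ \text{ on }[-1,0].$$

*Proof.* The function $\lambda$ is nondecreasing and grows by at most $2T_0+4m_{n_0}$ on $[0,T_0]$. For large $n_0$, the bound $\lambda(0)\le\delta_1/2$ therefore implies that (16) holds throughout. In that case (15) gives $|q(t)|\le C(\lambda(0)+t\lambda(t))$ for $t\ge0$. Since $\lambda(t)\le r(t)+b(t)+\lambda(0)$, equations (11), (15) and (16) show that $(q,r)$ is an $\eta$-path with

$$\eta=C\big(\lambda(0)+\sqrt\varepsilon\big).\tag{17}$$

Here $C$ and $\Gamma$ depend only on $C_0$. It remains to estimate $q(0)$ and $r(0)$. For $t\le0$, as long as $\lambda\le\delta_1$,

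$$q(t)=\int_{-1}^te^{v-t}(r+G)(v)\,dv+O\big((1+t)(\varepsilon+\lambda(t)^2)\big).\tag{18}$$

(a) Let $\varepsilon$ be small. For $1+t\le\sqrt\varepsilon/2$, the bound $r\le2(1+t)$ and (18) give $q\le\varepsilon/2$. Thus $\dot r\ge1/2$ on this interval, and $r\ge\sqrt\varepsilon/4$ afterwards.

As long as $r\le\varepsilon^{1/3}$, equation (18) now gives $q(t)\ge\sqrt\varepsilon\,(1+t)/25$ for $1+t\ge\sqrt\varepsilon$. By (11), this implies $r\le2\sqrt\varepsilon+25\sqrt\varepsilon$. The condition $r\le\varepsilon^{1/3}$ therefore persists up to time $0$, and

$$r(0)\le27\sqrt\varepsilon,\qquad\sqrt\varepsilon/25\le q(0)\le28\sqrt\varepsilon.$$

By continuity, for each large $K$ there is an $\varepsilon$ with $q(0)=(j+3)\ell_K$ and $\sqrt\varepsilon\le150\ell_K$. Then (17) gives $\eta=O(\ell_K)\le K\ell_K$, and Proposition 1 applies.

(b) As long as $r\le\ell_K/20$, we have $\varepsilon+\lambda^2=o(\ell_K)$. Since $c_j>6$, equation (18) gives $q(t)\ge2\ell_K(1+t)$. By (11), $r\le\varepsilon/(2\ell_K)\le\ell_K/200$, so the condition on $r$ persists up to time $0$.

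Now (18) gives $|q(0)-(j+3)\ell_K|\le\ell_K/4$, and (17) gives $\eta=O(\sqrt K\,\ell_K)\le K\ell_K$. Proposition 1 applies again. ∎

### A.3 Proof of Theorem 1

The Hessian of the quadratic part of (7) has eigenvalues $1$ and $(3\pm\sqrt5)/2$. The remaining term tends to zero in $C^2$ as $n_0\to\infty$. This proves the Hessian bounds.

The trajectories of (1) and (2) remain diagonal, with $|x|,|y|\le3$. For large $n_0$ we have $|b'|\le1$ and, on this region,

$$\partial_xf\le-1,\qquad\partial_yf=y-x+b(x).$$

Set $q=-P_{22}$ and $r=t-y$.

**(a)** By (12), $|x-t|\le4\varepsilon$. Hence (15) holds with $G=0$ and $|\theta|\le8\varepsilon$. Solutions of (2) depend continuously on $\varepsilon>0$. Lemma 1(a) therefore gives both outcomes for arbitrarily small $\varepsilon$.

**(b)** In the iteration (1), $x_k=-1+kh$ is exactly the grid time, and

$$q_{k+1}=(1-h)q_k+h\big(r_k-b(x_k)\big),\qquad r_{k+1}=r_k+h(1-\operatorname{sgn}q_{k+1}).$$

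Thus $q_1=0$ and $r_1=h$. By induction, $r_k=h$ and $q_k=h(1-(1-h)^{k-1})$ for $k\ge1$, up to and including the first nonnegative grid time. Consequently

$$r(0)=h,\qquad q(0)=(1-e^{-1}+o(1))h.$$

Let $t\ge0$ lie in $(x_k,x_{k+1})$. The recursion and the monotonicity of $r$ and $b$ give $|q_k|\le h+t(r(t)+b(t))$. Since $\dot q=r_k-b(x_k)-q_k$, we obtain

$$|\dot q-r+b|\le4h+t(r+b).$$

If $|q(t)|>h|\dot q(t)|$, then $q(t)$ and $q_{k+1}$ have the same sign, and the left side of (6) vanishes. Otherwise it is at most $2h^2\dot q^2$. The interpolation is therefore a $4h$-path. For $h=c_j\ell_K$ and large $K$, Proposition 1 gives outcome $j$.

**(c)** By the two outcomes in (a) and continuity in $\varepsilon$, each value in $[y_-,y_+]$ is attained along a sequence $\varepsilon\downarrow0$. The corresponding trajectories are uniformly Lipschitz. Along a subsequence they converge uniformly, and their derivatives converge weak-star in $L^\infty$. The momentum equation passes to the limit, as do the inequalities

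$$\|\dot W\|_{\rm op}\le1,\qquad-\langle\dot W,P\rangle_F\ge\|P\|_{\rm nuc}-2\varepsilon.$$

With $\varepsilon=0$, these inequalities say exactly that $-\dot W\in\partial\|P\|_{\rm nuc}$. ∎

### A.4 Proof of Theorem 2

Write $\langle\cdot\rangle$ for the population average, which is an expectation in the mean-field system and an empirical average in the particle system. Put

$$u=\tfrac12\big(\langle y-x+z\rangle-z_*\big).$$

Trajectories remain diagonal. The forces on $x$, $y$ and $z$ are, respectively,

$$x-20-\tfrac12(y-x)-u,\qquad\tfrac12(y-x)+u,\qquad z+u.$$

For every particle, $(x,y)$ and their momenta solve the same Lipschitz equation with the same initial data. They are therefore common to all particles. The bounds $|x|,|y|\le3$ and $|u|\le6$ show that the first force is at most $-1$. By (12), $|x-t|\le4\varepsilon$.

We first describe the third entry. For a particle with labels $(s,\sigma)$, let $Z=\sigma z$ and $\zeta=\sigma P_{33}$. Writing $\xi=\xi(s)\in[0.58,1.32]$, we have

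$$\dot Z=-\phi_\varepsilon(\zeta),\qquad\dot\zeta=Z-\zeta+\sigma u,\qquad Z(-1)=\xi,\quad\zeta(-1)=0.$$

The choice (9) makes this particle reverse direction at time $s$ when $\varepsilon=0$ and $u=0$. We compare it with

$$Z_s(t)=\xi-(1+t)+2(t-s)_+ .$$

**Lemma 2 (Stability of the reversal).** *There are absolute constants $\delta_0,C>0$ with the following property. Suppose that $\varepsilon,T_0\le\delta_0$, that $t\le T_0$, and that $|u|\le\delta_0$ on $[-1,t]$. With $U(t)=\varepsilon+\int_{-1}^t|u|$,*

$$|Z(t)-Z_s(t)|\le C\varepsilon+CU(t)\,\mathbf 1\{t\ge-CU(t)\}.\tag{19}$$

*Proof.* All statements concern times up to $t$. Let

$$\zeta_s(v)=(1+\xi)(1-e^{-1-v})-(1+v).$$

This function solves $\dot\zeta_s+\zeta_s=\xi-(1+v)$. It is concave and vanishes at $-1$ and at $s$. With $\delta=10^{-3}$, it satisfies $\dot\zeta_s\le-0.14$ on $[-\delta,\infty)$. By concavity, $\zeta_s(v)\ge c(1+v)$ on $[-1,-\delta]$ for an absolute $c>0$.

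Just after time $-1$ we have $\zeta\ge\zeta_s/2$. As long as this holds on $[-1,-\delta]$, equation (11) gives $|Z(v)-\xi+1+v|\le2\varepsilon/c$. For small $\delta_0$, it follows that

$$|\zeta-\zeta_s|\le(1+v)(2\varepsilon/c+\delta_0)\le\zeta_s/4.$$

These bounds therefore persist up to time $-\delta$. At that time, $Z-\zeta\le-0.14+O(\delta_0)$. Moreover, $Z-\zeta$ is $9$-Lipschitz, because $|\dot Z|\le1$ and $|\dot\zeta|\le8$. For small $\delta_0\le\delta$, we conclude that $\dot\zeta\le-1/10$ from time $-\delta$ onwards.

Thus $\zeta$ has at most one zero in $(-1,t]$. Call it $\alpha$, and put $\alpha=t$ if there is none. By (11),

$$Z(t)=\xi-(1+t)+2(t-\alpha)+O(\varepsilon),\qquad|\zeta(\alpha)-\zeta_s(\alpha)|\le CU(t).$$

It remains to compare $\alpha$ with $\beta=\min\{t,s\}$.

- If $\alpha>\beta$, then $\beta=s$, $\zeta(\alpha)\ge0$ and $\zeta_s(\alpha)\le-(\alpha-s)/10$.
- If $\alpha<\beta$, then $\zeta(\alpha)=0$, $\alpha\ge-\delta$ and $\zeta_s(\alpha)\ge(s-\alpha)/10$.

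In either case, $|\alpha-\beta|\le|\alpha-s|\le CU(t)$ and $t\ge\alpha\ge-CU(t)$. This proves (19). ∎

**Step (i): the population generates $b$.** The choice of $\sigma$ gives

$$\mathbb E\sigma=\int_0^1b''=0,\qquad\mathbb E[\sigma(t-s)_+]=b(t).$$

Hence $\mathbb E[\sigma Z_s(t)]=z_*+2b(t)$. Define the sampling error

$$G(t)=-\tfrac12\big(\langle\sigma Z_s(t)\rangle-\mathbb E[\sigma Z_s(t)]\big),$$

which vanishes in the mean-field system. As long as Lemma 2 applies,

$$\tfrac12(\langle z\rangle-z_*)=b-G+\vartheta,$$

where $|\vartheta|$ is bounded by the right side of (19). With $q=-P_{22}$ and $r=t-y$, we obtain (15) with $\theta=-\vartheta+O(\varepsilon)$.

**Step (ii): verification of (16).** Let $\lambda$ be as in Lemma 1. Since $u=\frac12(y-x)+b-G+\vartheta$, we have $|u|\le C(\lambda+U)$. Gronwall's inequality and the monotonicity of $\lambda$ give

$$|u(t)|+U(t)\le C\lambda(t).$$

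Initially $|u|=|G|\le\lambda$. By continuity, the hypothesis $|u|\le\delta_0$ persists as long as $\lambda\le\delta_1$, for a small absolute constant $\delta_1$.

For $t\le0$, the indicator in (19) is supported, within $[-1,t]$, on a set of length at most $C\lambda(t)$. This set is empty unless $t\ge-C\delta_1\ge-1/2$. This gives the first bound in (16). For $t\ge0$, we have $U(t)\le C\lambda(0)+Ct\lambda(t)$, which gives the second. All constants are independent of $n_0$, $N$ and the sample.

The mean-field solution depends continuously on $\varepsilon>0$, by Gronwall's inequality. Lemma 1(a) now proves part (a).

**Step (iii): both outcomes have positive probability.** Let $N=\ell_K^{-2}$. The variables $G(-1)$ and $\dot G(t)$ are averages of $N$ independent, centered, uniformly bounded variables. From $\|G\|_\infty\le|G(-1)|+\int|\dot G|$ we get $\mathbb E\|G\|_\infty^2\le C\ell_K^2$. Therefore

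$$\mathbb P\big(\|G\|_\infty>\sqrt K\,\ell_K\big)\le C/K.$$

On $[-1,0]$,

$$\frac{G(t)}{\ell_K}=-\tfrac12\sqrt N\big(\langle\sigma\xi\rangle-z_*\big)+\tfrac12(1+t)\sqrt N\,\langle\sigma\rangle .$$

The covariance matrix of $(\sigma\xi,\sigma)$ is nonsingular, because both signs have positive probability given $s$, and $\xi$ is not constant. By the central limit theorem, the probability that $|G/\ell_K-c_j|\le1/20$ on all of $[-1,0]$ has a positive limit.

Let $E_j$ be the intersection of this event with $\{\|G\|_\infty\le\sqrt K\,\ell_K\}$. For large $K$, its probability is at least some $p_0>0$. On $E_j$, Lemma 1(b) gives outcome $j$ for every $\varepsilon\le1/(100N)$. The events do not depend on $\varepsilon$, so the bounds pass to subsequential limits. ∎

### A.5 Proof of Theorem 3

**(a)** We use the second-order structure of the equation, as is standard in kinetic mean-field limits (see, for example, Lazarovici and Pickl, 2017). Let $\alpha(t)$ and $\beta(t)$ be the $L^2$ norms of $W_1^N-\bar W_1$ and $P_1^N-\bar P_1$.

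Since $\|\dot W\|_{\rm op}\le1$ and $F$ is Lipschitz, the variance of $F(\bar W_1(t))$ is bounded on $[0,T]$, uniformly in $\varepsilon$. Exchangeability and the independence of the copies give

$$\Big\|\frac1N\sum_iF(W_i^N)-\mathbb EF(\bar W_1)\Big\|_{L^2}\le C(\alpha+N^{-1/2}).$$

By Assumption 1, the difference of the forces satisfies a bound of the same form. Hence

$$\alpha(t)\le\frac1\varepsilon\int_0^t\beta,\qquad\beta(t)\le C\int_0^t(\alpha+N^{-1/2}).$$

The function $g=\sqrt\varepsilon\,\alpha+\beta$ thus satisfies $g(t)\le CN^{-1/2}+C\varepsilon^{-1/2}\int_0^tg$. Gronwall's inequality and $\alpha^2+\beta^2\le g^2/\varepsilon$ prove (a).

**(b), Step (i): the variational equation.** All particles receive the same force, so they have the same momentum and displacement. Their mean solves (2) with $f=R$, starting from $\varsigma\operatorname{diag}(0,1,-1)$, where $\varsigma$ is the average of the initial signs. The mean-field system corresponds to $\varsigma=0$.

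At $\varsigma=0$ we have $y_1=y_2$, and (12) holds on $[0,1]$. Exchanging $y_1$ and $y_2$ changes the sign of $\varsigma$. Hence $\partial_\varsigma x=0$ and $\partial_\varsigma y_2=-\partial_\varsigma y_1$ at $\varsigma=0$. Evaluating at $\varsigma=0$, define

$$Q=-\frac{P_{22}}\varepsilon,\qquad Y=\frac{x/2-y_1}{\sqrt\varepsilon},\qquad X=\frac{\partial_\varsigma P_{22}}{\kappa\sqrt\varepsilon},\qquad D=\partial_\varsigma y_1 .$$

With primes denoting derivatives in $\tau=t/\sqrt\varepsilon$, and $\dot x$ still the derivative in $t$,

$$Q'=Y-\sqrt\varepsilon\,Q,\qquad Y'=\tfrac12\dot x-\phi_1(Q),\tag{20}$$

$$X'=D-\sqrt\varepsilon\,X,\qquad D'=-\kappa(1+Q^2)^{-3/2}X.\tag{21}$$

Initially $(Q,Y)=(0,0)$ and $(X,D)=(0,1)$.

**Step (ii): the choice of $\kappa$.** Let $Q_0''=\frac12-\phi_1(Q_0)$ with $Q_0(0)=Q_0'(0)=0$. Along this solution, the energy

$$\mathcal E(Q,Y)=\tfrac12Y^2+\sqrt{1+Q^2}-\tfrac12Q$$

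equals $1$. Thus $Q_0$ is even and periodic, say with period $2L$, and it increases strictly from $0$ to $4/3$ on $[0,L]$. The weight $\omega=(1+Q_0^2)^{-3/2}$ is strictly decreasing on $[0,L]$. Consider Hill's equation

$$X''+\kappa\,\omega X=0.\tag{22}$$

Let $X_1$ and $X_2$ be its solutions with initial data $(1,0)$ and $(0,1)$. Let $A$ be its fundamental matrix at time $L$, and put $S=\operatorname{diag}(1,-1)$. The weight is symmetric about $L$, so the period matrix is $M=SA^{-1}SA$. Multiplying out and using $\det A=1$ gives

$$\det M=1,\qquad M_{11}=M_{22}=2X_1(L)X_2'(L)-1.\tag{23}$$

Let $\kappa_1$ be the first eigenvalue of (22) under $X'(0)=X(L)=0$, and let $\kappa_2$ be the first under $X(0)=X'(L)=0$. A positive eigenfunction $\varphi$ for $\kappa_2$ is strictly increasing. Consequently

$$\int_0^L\omega(\tau)\big[\varphi(L-\tau)^2-\varphi(\tau)^2\big]d\tau=\int_0^{L/2}\big[\omega(\tau)-\omega(L-\tau)\big]\big[\varphi(L-\tau)^2-\varphi(\tau)^2\big]d\tau>0.$$

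Using $\varphi(L-\cdot)$ in the Rayleigh quotient for $\kappa_1$ shows that $\kappa_1<\kappa_2$.

Fix $\kappa\in(\kappa_1,\kappa_2)$ close to $\kappa_1$. Sturm comparison gives $X_1(L)<0$. Also $X_2'(L)>0$, since this quantity equals $1$ at $\kappa=0$ and first vanishes at $\kappa_2$. By (23), $\operatorname{tr}M<-2$, so $M$ has an expanding and a contracting eigenvector. Moreover $M_{12}M_{21}=M_{11}^2-1>0$, so $(0,1)$ is not an eigenvector.

Write $(v_+,v_-)$ for the coordinates along the expanding and contracting eigenvectors. Choose a cone $\{|v_-|\le k|v_+|\}$ that contains $(0,1)$. There is $\Lambda>1$ such that every matrix sufficiently close to $M$ maps this cone into itself and multiplies $|v_+|$ on it by at least $\Lambda$.

**Step (iii): the resonance lasts for a fixed time.** Let $t_*\le\min\{T,1\}$ be small, and put $\nu=t_*+\sqrt\varepsilon$. Along (20),

$$\frac{d\mathcal E}{dt}=\frac{Y(\dot x-1)}{2\sqrt\varepsilon}-Q\big(\phi_1(Q)-\tfrac12\big).$$

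The set $\{\mathcal E\le2\}$ is bounded. For small $\nu$, estimate (12) therefore gives

$$|\mathcal E-1|\le C\nu\qquad(0\le t\le t_*).\tag{24}$$

Call a time a *return* if $Y=0$ and $|Q|\le1/4$. Time $0$ is a return. Since $\partial_Q\mathcal E\le-1/4$ for $|Q|\le1/4$, estimate (24) gives $|Q|\le4C\nu$ at every return with $t\le t_*$. This bound does not depend on the number of earlier returns.

By (12), $\int|\dot x-1|\,d\tau\le4\sqrt\varepsilon$. Starting from a return with $\tau\le t_*/\sqrt\varepsilon-3L$, Gronwall's inequality keeps $(Q,Y)$ within $O(\nu)$ of the corresponding translate of $(Q_0,Q_0')$ for a rescaled time $3L$. The function $Q_0'$ changes sign at $2L$, where $Q_0''=1/2$. Hence there is another return after a rescaled time $2L+O(\nu)$. The transition matrix of (21) between these two returns is $M+O(\nu)$.

Fix $t_*$ so small that, for all small $\varepsilon$, these matrices have the cone property from Step (ii). We obtain at least $t_*/(3L\sqrt\varepsilon)-1$ successive transitions before time $t_*$. Thus, at some time $t_\varepsilon\le T$,

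$$X^2+D^2\ge\exp(2c/\sqrt\varepsilon),$$

where $c>0$ is independent of $\varepsilon$.

**Step (iv): the particle error.** Fix $\varepsilon$. At time $t_\varepsilon$, as $\varsigma\to0$,

$$(W_1^N-\bar W_1)_{22}=(D-1)\varsigma+o(\varsigma),\qquad(P_1^N-\bar P_1)_{22}=\kappa\sqrt\varepsilon\,X\varsigma+o(\varsigma).$$

As $N\to\infty$, the variable $\sqrt N\,\varsigma$ converges in law to a standard Gaussian. Fatou's lemma gives

$$C_{\rm poc}(T,\varepsilon)\ge(D-1)^2+\kappa^2\varepsilon X^2\ge\exp(c/\sqrt\varepsilon)$$

for all sufficiently small $\varepsilon$. ∎
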